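# A Strongly Convergent Stochastic Primal-Dual Splitting Algorithm with Variance Reduction and Termwise Optimal Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study convex-concave saddle point problems in real Hilbert spaces with two proximable terms, two smooth finite sums and a linear coupling $K$. Nguyen, Vũ and Papadimitriou proved that a variance-reduced splitting method for this problem converges weakly almost surely. Under the same assumptions, we construct a full splitting method that converges strongly almost surely. It finds a point with certified KKT residual at most $\varepsilon$ using, in expectation, $o(\varepsilon^{-1/2})$ component gradients and $o(\varepsilon^{-1})$ applications of $K$ and its adjoint. In the nonasymptotic bounds, the number of evaluations of each summand, and of $K$, is independent of the Lipschitz constants of all the other terms. Each bound is optimal up to an additive logarithmic term. The same method converges linearly under a local error bound whose constant it does not know.

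**Keywords:** Stochastic optimization, Variance reduction, Saddle point problem, Strong convergence, Oracle complexity, Error bound.

**Mathematics Subject Classifications (2020):** 47H05, 49M29, 65K10, 90C25.

## 1 Introduction

The subject of this paper is the following problem.

**Problem 1.1** Let $\mathcal H$ and $\mathcal G$ be real Hilbert spaces. The data are proper lower semicontinuous convex functions $f$ on $\mathcal H$ and $g$ on $\mathcal G$, differentiable convex functions $h$ on $\mathcal H$ and $\ell$ on $\mathcal G$, and a bounded linear operator $K\colon\mathcal H\to\mathcal G$. Find a saddle point of
$$G(x,v)=h(x)+f(x)+\langle Kx\mid v\rangle-g^\star(v)-\ell(v),\tag{1.1}$$
where $g^\star$ is the Fenchel conjugate of $g$.

We keep the standing hypotheses of [14].

**Assumption 1.2**

(i) The set $\mathcal S\subset\operatorname{dom}f\times\operatorname{dom}g^\star$ of saddle points of $G$ is nonempty.

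(ii) We have $h=\frac1n\sum_{i=1}^nh_i$ and $\ell=\frac1{n'}\sum_{j=1}^{n'}\ell_j$. Every summand is convex and differentiable, $\nabla h_i$ is $\mu_i$-Lipschitz and $\nabla\ell_j$ is $\nu_j$-Lipschitz, with $\mu_i,\nu_j>0$.

The set $\mathcal S$ consists of the zeros of the maximally monotone operator
$$M\colon(x,v)\mapsto\big(\partial f(x)+\nabla h(x)+K^\star v\big)\times\big(\partial g^\star(v)+\nabla\ell(v)-Kx\big).\tag{1.2}$$
We call $\operatorname{dist}(0,Mz)$ the *KKT residual* of $z=(x,v)$. A vector $w\in Mz$ with $\|w\|\le\varepsilon$ *certifies* that this residual is at most $\varepsilon$.

Nguyen, Vũ and Papadimitriou combined reflected primal-dual steps with SVRG estimators of $\nabla h$ and $\nabla\ell$. Their main result [14, Theorem 3.8] states that the outer iterates converge weakly, almost surely, to a point of $\mathcal S$. It gives no rate. They obtain a linear rate when $G$ is strongly convex-concave, after changing the initialization of each stage [14, Theorem 3.10]. Two examples show the limits of these statements.

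**Example 1.3** [Failure of strong convergence] Fix a small $\gamma>0$. Güler [7] constructed a proper lower semicontinuous convex function $\phi$ on $\ell^2(\mathbb N)$ and a point $x_0$ such that the iterates $x_{k+1}=\operatorname{prox}_{\gamma\phi}x_k$ converge to a minimizer weakly but not strongly. Take $\mathcal H=\ell^2(\mathbb N)\times\mathbb R$, $\mathcal G=\mathbb R$, $f(x,t)=\phi(x)$ and $K(x,t)=t$, and let $h$, $\ell$ and $g^\star$ vanish. Run the algorithm of [14, Theorem 3.8] from $((x_0,0),0)$ with constant stepsize $\gamma$ and one inner step per stage. Its iterates are $((x_k,0),0)$. Hence strong convergence requires a different algorithm.

**Example 1.4** [Absence of strong convexity] Suppose that the spaces are finite-dimensional, $h$ and $\ell$ are convex quadratics, and $f$ and $g^\star$ are polyhedral. The boosting problem in [14, Example 1.4] has this form. Then $G$ need not be strongly convex-concave. However, $M$ is polyhedral, so near each saddle point the distance to $\mathcal S$ is bounded by a multiple of the KKT residual [17].

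**Challenges.** Several lines of work address parts of Problem 1.1.

(i) Variance-reduced methods for finite-sum monotone inclusions control the residual [5, 15, 24]. They do not exploit that the summands are gradients of convex functions, and their worst-case bounds grow like $1/\varepsilon$.

(ii) Accelerated variance reduction gives the order $1/\sqrt\varepsilon$ for minimization [1, 20, 23]. Its extension to strongly convex-concave finite sums [8] gives one common bound for all the oracles.

(iii) Sliding methods [4, 9, 10, 16] count gradients and applications of the coupling separately, but treat each of $h$ and $\ell$ as a single term.

The main difficulty is to let $n+n'+1$ terms acting on the same variables run at different frequencies, without a loss that grows with their number. This separation must then be preserved when one passes from an ergodic estimate to a residual bound.

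**Main objective.** We seek one algorithm that converges in norm under Assumption 1.2 and evaluates each term about as often as would be necessary if that term were alone.

**Contribution.** Let $R$ bound the distance from the starting point to $\mathcal S$. Algorithm 3.7 uses the same oracles as [14] and has one free parameter $\sigma_0>0$. It has the following properties.

(i) Its iterates converge strongly to a saddle point almost surely.

(ii) With $\sigma_0=\varepsilon/R$, it certifies a KKT residual at most $\varepsilon$ after the following expected numbers of evaluations, which hold simultaneously.

| Oracle | Expected number of evaluations |
|---|---|
| each $\nabla h_i$ | $O\big(\sqrt{\mu_iR/(n\varepsilon)}+\log\log(60n)\big)$ |
| each $\nabla\ell_j$ | $O\big(\sqrt{\nu_jR/(n'\varepsilon)}+\log\log(60n')\big)$ |
| $K$ and $K^\star$ | $O\big(\Vert K\Vert R/\varepsilon+1\big)$ |

For arbitrary $\sigma_0$, a single run satisfies these bounds for every $\varepsilon\le\sigma_0R$, with only the second terms multiplied by $\log^2(2\sigma_0R/\varepsilon)$. The first terms are worst-case optimal among randomized methods.

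(iii) On every fixed instance, the expected counts are $o(\varepsilon^{-1/2})$ for the gradients and $o(\varepsilon^{-1})$ for $K$ and $K^\star$.

(iv) Without modification, it converges linearly under a local error bound. This covers Example 1.4 and the strongly convex-concave case.

**Structure.** Section 2 collects notation and classical facts. Section 3 constructs the algorithm, proves the results and compares them with earlier work.

## 2 Preliminaries

We equip $\mathcal Z=\mathcal H\times\mathcal G$ with the usual product Hilbert structure. The resolvent of a maximally monotone operator $A$ is $J_A=(\mathrm{Id}+A)^{-1}$. Thus $J_{A/\lambda}c$ is the unique zero of $A+\lambda(\mathrm{Id}-c)$. The projection onto the closed convex set $\mathcal S$ is $P_{\mathcal S}$.

Logarithms are in base $2$, and $\log^+t=\log\max\{1,t\}$. Constants in $O(\cdot)$ are absolute unless stated otherwise. All the random vectors below take countably many values, so measurability causes no difficulty.

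**Lemma 2.1** ([3, Theorem 18.15]) *Let $\varphi\colon\mathcal Z\to\mathbb R$ be convex with $L$-Lipschitz gradient, and set $D(z,y)=\varphi(z)-\varphi(y)-\langle\nabla\varphi(y)\mid z-y\rangle$. Then*
$$\frac1{2L}\|\nabla\varphi(z)-\nabla\varphi(y)\|^2\le D(z,y)\le\frac L2\|z-y\|^2.$$
*In particular, $\langle\nabla\varphi(z)-\nabla\varphi(y)\mid z-y\rangle\ge\|\nabla\varphi(z)-\nabla\varphi(y)\|^2/L$.*

**Lemma 2.2** *Let $c\in\mathcal Z$ and $\lambda>0$.*

(i) *For $z^\star\in\mathcal S$, $\ \|J_{M/\lambda}c-c\|^2+\|J_{M/\lambda}c-z^\star\|^2\le\|c-z^\star\|^2$.*

(ii) *If $w\in Mz$, then $\lambda\|z-J_{M/\lambda}c\|\le\|w+\lambda(z-c)\|$.*

(iii) *$J_{M/\lambda}c\to P_{\mathcal S}c$ strongly as $\lambda\downarrow0$.*

Here (i) is firm nonexpansiveness, (ii) follows from the strong monotonicity of $M+\lambda(\mathrm{Id}-c)$, and (iii) is the convergence of the Tikhonov curve [3, Theorem 23.44].

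Finally, let $w\in Mz$ with $z=(x,v)$. Adding the subgradient inequalities of $G(\cdot,v)$ and $-G(x,\cdot)$ gives
$$\big(\forall z'=(x',v')\in\operatorname{dom}f\times\operatorname{dom}g^\star\big)\quad G(x,v')-G(x',v)\le\langle w\mid z-z'\rangle.\tag{2.1}$$

## 3 Algorithm and convergence properties

We first write Problem 1.1 in a form that treats all summands alike.

**Problem 3.1** Set $I=\{1,\dots,n+n'\}$ and $\mathbb I=I\cup\{0\}$. Define $A(x,v)=\partial f(x)\times\partial g^\star(v)$ and $B_0(x,v)=(K^\star v,-Kx)$. Let $L_0>0$ satisfy $L_0\ge\|K\|$, and put $N_0=60$. For $1\le i\le n$ and $1\le j\le n'$, set
$$\begin{aligned}\varphi_i(x,v)&=h_i(x)/n,& L_i&=\mu_i/n,& N_i&=60n,\\ \varphi_{n+j}(x,v)&=\ell_j(v)/n',& L_{n+j}&=\nu_j/n',& N_{n+j}&=60n'.\end{aligned}$$
With $B_i=\nabla\varphi_i$ for $i\in I$, find a zero of $M=A+\sum_{i\in\mathbb I}B_i$.

Each $B_i$ is monotone and $L_i$-Lipschitz, and
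$$\sum_{i\in\mathbb I}\frac1{N_i}=\frac1{20}.\tag{3.1}$$
A resolvent of $A$ consists of one proximal step on $f$ and one on $g^\star$. We write $D_i$ for the function $D$ that Lemma 2.1 associates with $\varphi_i$.

### 3.1 Variance reduction step

The basic routine approximates the solution $p$ of a strongly monotone inclusion
$$u\in Ap+\lambda p+\sum_{i\in\mathbb I'}B_ip,\qquad \mathbb I'\subset\mathbb I.\tag{3.2}$$
We regard the sum of the stepsizes as time, and give each operator its own partition of a time interval. Sampling probabilities are proportional to the stepsize. Therefore the steps inserted for one operator do not increase the expected number of evaluations of another.

**Algorithm 3.2** The input consists of $\lambda,T>0$, points $u,b\in\mathcal Z$ and a set $\mathbb I'\subset\mathbb I$. For each $i\in I'=\mathbb I'\setminus\{0\}$, it also contains a reference vector $\eta_i\in\mathcal Z$ and numbers $\pi_i\in\,]0,1]$ and $a_i\in\,]0,T]$ such that
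$$4L_ia_i\le\pi_i.\tag{3.3}$$
Put $(B,\beta)=(B_0,L_0)$ if $0\in\mathbb I'$, and $(B,\beta)=(0,0)$ otherwise. Put $\Lambda=\sum_{i\in I'}\sqrt{L_i}$.

*Schedule.*

- The *epochs* of $i\in I'$ are consecutive intervals $]t',t'']$ covering $]0,T]$. The first is $]0,a_i]$. For each later one, $t''=\min\{T,\,t'+\sqrt{t'/(2L_i)}\}$.
- With $m=\max\{1,\lceil2\beta T\rceil\}$ and $\tau=T/m$, the *blocks* are the intervals $](r-1)\tau,r\tau]$, $1\le r\le m$.
- The grid $0=t_0<\dots<t_Q=T$ consists of the endpoints of all epochs and blocks and, if $\Lambda>0$, of the numbers $(l/(3\Lambda))^2\le T$ with $l\in\mathbb N$. The stepsizes are $\gamma_k=t_k-t_{k-1}$.

*Iteration.* Set $z_0=\zeta_0=\zeta_{-1}=\bar z(0)=b$. As they become available, form the averages
$$\bar z(t_k)=\frac1{t_k}\sum_{l=1}^k\gamma_lz_l,\qquad\zeta_r=\frac1\tau\sum_{(r-1)\tau<t_l\le r\tau}\gamma_lz_l.$$

For $k=1,\dots,Q$, let $r$ be the index of the block containing $t_k$, and do the following.

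1. For each $i\in I'$, let $]t',t'']$ be the epoch of $i$ containing $t_k$, let $a=t''-t'$, and set
$$y_{i,k}=\frac{t'\bar z(t')+az_{k-1}}{t''},\qquad(\eta_{i,k},q_{i,k})=\begin{cases}(\eta_i,\ \pi_i\gamma_k/a)&\text{if }t'=0,\\(B_i\bar z(t'),\ \gamma_k/a)&\text{if }t'>0.\end{cases}$$

2. Draw Bernoulli variables $\xi_{i,k}$ with means $q_{i,k}$, independently of each other and of the past. Compute
$$\widehat B_k=\sum_{i\in I'}\Big(\eta_{i,k}+\frac{\xi_{i,k}}{q_{i,k}}(B_iy_{i,k}-\eta_{i,k})\Big).$$

3. Let $z_k$ be the solution of
$$u\in Az_k+\lambda z_k+\widehat B_k+2B\zeta_{r-1}-B\zeta_{r-2}+\frac{z_k-\zeta_{r-1}}\tau+\frac{z_k-z_{k-1}}{\gamma_k}.\tag{3.4}$$

Return $\bar z(T)$.

Solving (3.4) takes one resolvent of $A$. The vector $B_iy_{i,k}$ is evaluated only when $\xi_{i,k}=1$. Each of the vectors $B_i\bar z(t')$ and $B\zeta_r$ is computed at most once and then stored.

**Lemma 3.3** *Let $p$ solve (3.2). Then*
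$$T\,\mathsf E\Big[\lambda\|\bar z(T)-p\|^2+\sum_{i\in I'}D_i(\bar z(T),p)\Big]\le\|b-p\|^2+\sum_{i\in I'}\frac{2a_i^2}{\pi_i}\|\eta_i-B_ip\|^2.\tag{3.5}$$

*Proof.* The routine has finitely many outcomes, so all expectations exist. Set
$$\psi_i=D_i(\cdot,p),\qquad\delta_k=\widehat B_k-\sum_{i\in I'}B_iy_{i,k},\qquad\vartheta_r=2B\zeta_{r-1}-B\zeta_{r-2}-Bp,$$
and $W=\sum_k\|z_k-z_{k-1}\|^2$. Apply the monotonicity of $A$ to (3.2) and (3.4), multiply by $\gamma_k$ and sum over $k$. By Jensen's inequality,
$$\lambda T\|\bar z(T)-p\|^2+S_1+S_2+S_3+S_4\le0,\tag{3.6}$$
where, with $r$ denoting the block of step $k$,
$$\begin{aligned}S_1&=\sum_k\langle z_k-z_{k-1}\mid z_k-p\rangle,&S_2&=\sum_k\gamma_k\Big\langle\vartheta_r+\frac{z_k-\zeta_{r-1}}\tau\ \Big|\ z_k-p\Big\rangle,\\ S_3&=\sum_k\gamma_k\langle\delta_k\mid z_k-p\rangle,&S_4&=\sum_{i\in I'}\sum_k\gamma_k\langle\nabla\psi_i(y_{i,k})\mid z_k-p\rangle.\end{aligned}$$
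Expanding the inner products in $S_1$ gives
$$S_1\ge\tfrac12W-\tfrac12\|b-p\|^2.\tag{3.7}$$

*The coupling term.* On a fixed block, the inner product in $S_2$ is a fixed convex function of $z_k$. Hence
$$S_2\ge\sum_{r=1}^m\big(\tau\langle\vartheta_r\mid\zeta_r-p\rangle+\langle\zeta_r-\zeta_{r-1}\mid\zeta_r-p\rangle\big).$$
Put $\omega_r=B\zeta_r-B\zeta_{r-1}$, so that $\omega_0=0$ and $\vartheta_r=B\zeta_r-Bp-\omega_r+\omega_{r-1}$. Since $B$ is monotone,
$$\langle\vartheta_r\mid\zeta_r-p\rangle\ge-\langle\omega_r\mid\zeta_r-p\rangle+\langle\omega_{r-1}\mid\zeta_{r-1}-p\rangle+\langle\omega_{r-1}\mid\zeta_r-\zeta_{r-1}\rangle.$$
Consequently,
$$\begin{aligned}S_2\ge{}&\tfrac12\|\zeta_m-p\|^2-\tfrac12\|b-p\|^2+\tfrac12\sum_{r=1}^m\|\zeta_r-\zeta_{r-1}\|^2\\&-\tau\langle\omega_m\mid\zeta_m-p\rangle+\tau\sum_{r=1}^m\langle\omega_{r-1}\mid\zeta_r-\zeta_{r-1}\rangle.\end{aligned}$$
Because $\tau\beta\le1/2$, we have $\tau|\langle\omega_r\mid y\rangle|\le\frac14(\|\zeta_r-\zeta_{r-1}\|^2+\|y\|^2)$ for every $y$. It follows that
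$$S_2\ge-\tfrac12\|b-p\|^2.\tag{3.8}$$

*The noise.* Put $V_{i,k}=\gamma_k^2\|B_iy_{i,k}-\eta_{i,k}\|^2/q_{i,k}$. Conditionally on the steps before $k$,
$$\delta_k=\sum_{i\in I'}(\xi_{i,k}/q_{i,k}-1)(B_iy_{i,k}-\eta_{i,k})$$
is a sum of independent centered vectors. Thus $\mathsf E\langle\delta_k\mid z_{k-1}-p\rangle=0$ and $\gamma_k^2\mathsf E\|\delta_k\|^2\le\sum_i\mathsf EV_{i,k}$. Young's inequality, applied to $\gamma_k\langle\delta_k\mid z_k-z_{k-1}\rangle$, yields
$$\mathsf ES_3\ge-\sum_{i,k}\mathsf EV_{i,k}-\tfrac14\mathsf EW.\tag{3.9}$$

*The smooth terms.* Fix $i\in I'$ and one of its epochs $]t',t'']$, of length $a$. For $t_k$ in this epoch, write
$$y=y_{i,k},\qquad\bar y=\bar z(t'),\qquad y_k^+=(t'\bar y+az_k)/t''.$$
Then $a(z_k-p)=t''(y_k^+-y)-t'(\bar y-y)-a(p-y)$. Moreover, $\psi_i(p)=0$, and $\langle\nabla\psi_i(y)\mid z-y\rangle=\psi_i(z)-\psi_i(y)-D_i(z,y)$ for every $z$. Therefore
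$$\begin{aligned}\gamma_k\langle\nabla\psi_i(y)\mid z_k-p\rangle={}&\frac{\gamma_k}a\big(t''\psi_i(y_k^+)-t'\psi_i(\bar y)\big)-\frac{\gamma_kt''}aD_i(y_k^+,y)\\&+\gamma_k\Big(\frac{t'}aD_i(\bar y,y)+D_i(p,y)\Big).\end{aligned}\tag{3.10}$$
We estimate the three terms on the right in turn.

Over the epoch, the weights $\gamma_k/a$ sum to one, and $\sum_k(\gamma_k/a)y_k^+=\bar z(t'')$. By convexity, the first terms sum to at least $t''\psi_i(\bar z(t''))-t'\psi_i(\bar z(t'))$. Over all the epochs of $i$, these bounds telescope to $T\psi_i(\bar z(T))$.

Every epoch satisfies $2L_ia^2\le t''$; for the first epoch this follows from (3.3). Since $y_k^+-y=(a/t'')(z_k-z_{k-1})$ and $t''\ge t_k$, Lemma 2.1 gives
$$\frac{\gamma_kt''}aD_i(y_k^+,y)\le\frac{\gamma_kL_ia}{2t''}\|z_k-z_{k-1}\|^2\le\gamma_k\sqrt{\frac{L_i}{8t_k}}\,\|z_k-z_{k-1}\|^2.$$
By the choice of the grid, $\gamma_k/\sqrt{t_k}\le2(\sqrt{t_k}-\sqrt{t_{k-1}})\le2/(3\Lambda)$. Summed over $i$ and $k$, these quantities are therefore at most $2W/(3\sqrt8)\le W/4$.

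For the third term, suppose first that $t'>0$. Then $2L_ia^2\le t'$, and Lemma 2.1 gives
$$V_{i,k}=\gamma_ka\|B_iy-B_i\bar y\|^2\le\gamma_k\frac{t'}aD_i(\bar y,y).$$
If $t'=0$, then Lemma 2.1 and (3.3) give
$$V_{i,k}\le\frac{2\gamma_ka_i}{\pi_i}\big(\|B_iy-B_ip\|^2+\|\eta_i-B_ip\|^2\big)\le\gamma_kD_i(p,y)+\frac{2\gamma_ka_i}{\pi_i}\|\eta_i-B_ip\|^2.$$
The stepsizes in the first epoch sum to $a_i$. Altogether,
$$S_4\ge T\sum_{i\in I'}\psi_i(\bar z(T))-\tfrac14W+\sum_{i,k}V_{i,k}-\sum_{i\in I'}\frac{2a_i^2}{\pi_i}\|\eta_i-B_ip\|^2.\tag{3.11}$$
Take expectations in (3.6) and insert (3.7), (3.8), (3.9) and (3.11). The terms in $W$ and $V_{i,k}$ cancel, and (3.5) follows. □

**Lemma 3.4** *Let $e_i$ be the number of epochs of $i\in I'$. Then $e_i=1$ if $a_i=T$, and in all cases*
$$e_i\le3+\log\log\frac1{2L_ia_i}+3\sqrt{2L_iT}.$$
*Algorithm 3.2 evaluates $B_i$ an expected $\pi_i+2(e_i-1)$ times. It evaluates $B$ at most $m$ times, and $Q\le m+3\Lambda\sqrt T+\sum_{i\in I'}(e_i-1)$.*

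*Proof.* Before truncation at $T$, the right endpoints of the epochs, multiplied by $2L_i$, satisfy $\chi_1=2L_ia_i\le1/2$ and $\chi_{e+1}=\chi_e+\sqrt{\chi_e}$. Since $\chi_{e+1}\ge\sqrt{\chi_e}$, this sequence reaches $1/2$ within $\lceil\log\log(1/\chi_1)\rceil$ steps. From then on, $\sqrt{\chi_{e+1}}\ge\sqrt{\chi_e}+1/3$. This proves the bound on $e_i$.

The probabilities $q_{i,k}$ sum to $\pi_i$ over the first epoch and to one over each later epoch. Each later epoch also needs one reference gradient. The last two claims follow from the schedule. □

### 3.2 Proposed algorithm

We next turn Lemma 3.3 into an approximation of $J_{M/\lambda}c$ whose accuracy can be checked. The regularization is doubled from one stage to the next. Once it reaches $N_iL_i$, the operator $B_i$ is replaced by a constant. In the stages just before that, the reference vector of $B_i$ is renewed less and less often, which is possible because Lemma 3.3 allows arbitrary vectors $\eta_i$.

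**Algorithm 3.5** The input consists of a center $c\in\mathcal Z$, a starting point $b\in\mathcal Z$ and $\lambda>0$. Set $C=2^{18}$ and, for $j\ge0$,
$$\lambda_j=2^j\lambda,\qquad T_j=C/\lambda_j,\qquad\mathbb I_j=\{i\in\mathbb I\mid N_iL_i>\lambda_j\},\qquad I_j=\mathbb I_j\setminus\{0\}.$$
Let $j_*$ be the first $j\ge0$ with $\mathbb I_j=\varnothing$. Put $b_0=b$, $\lambda_{-1}=\lambda$, $\mathbb I_{-1}=\mathbb I$ and $u_{-1}=\lambda c$.

1. For $j=0,\dots,j_*$, set
$$u_j=u_{j-1}+(\lambda_j-\lambda_{j-1})b_j-\sum_{i\in\mathbb I_{j-1}\setminus\mathbb I_j}B_ib_j.$$
If $j<j_*$, let $b_{j+1}$ be the output of Algorithm 3.2 with data $(\lambda_j,T_j,u_j,b_j,\mathbb I_j)$ and the following parameters for $i\in I_j$. At stage $j=0$,
$$\pi_{i,0}=1,\qquad a_{i,0}=\min\{T_0,1/(N_iL_i)\},\qquad\eta_i=B_ib.$$
At a stage $j\ge1$,
$$\pi_{i,j}=\min\big\{1,T_j\sqrt{2\lambda_jL_i}\big\},\qquad a_{i,j}=\min\Big\{T_j,\frac1{4L_i},\frac1{\sqrt{2\lambda_jL_i}}\Big\},\qquad\eta_i=B_ib_{r(i,j)}.$$
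Here $r(i,1)=1$. For $j\ge2$, keep $r(i,j)=r(i,j-1)$ if $8^{\,j-r(i,j-1)}\pi_{i,j}\le1$. Otherwise *renew* the reference vector by setting $r(i,j)=j$.

2. Compute $z=J_{A/\lambda_{j_*}}(u_{j_*}/\lambda_{j_*})$ and $w=u_{j_*}-\lambda_{j_*}z+\sum_{i\in\mathbb I}B_iz$. Then $w\in Mz$.

3. If
$$\|w+\lambda(z-c)\|\le\frac\lambda4\|z-b\|,\tag{3.12}$$
return $\mathsf{Res}(c,b,\lambda)=(z,w)$. Otherwise repeat from step 1, with the same input and fresh random variables.

Condition (3.3) is clear when $\pi_{i,j}=1$. When $\pi_{i,j}<1$, we have $4L_iT_j=2\pi_{i,j}^2/C\le\pi_{i,j}$. So (3.3) holds in this case too, and $a_{i,j}=T_j$. The definitions also give
$$(\forall j\ge1)\qquad 2\lambda_jL_ia_{i,j}^2\le\pi_{i,j}^2\quad\text{and}\quad\pi_{i,j}\le8^{-(j-r(i,j))}.\tag{3.13}$$

To state the cost, define
$$\Phi_0(\lambda)=1+\frac{L_0}\lambda,\qquad\Phi_i(\lambda)=\log\log N_i+\sqrt{\frac{L_i}\lambda}\quad(i\in I).$$

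**Proposition 3.6** *For every input, Algorithm 3.5 terminates almost surely. For each $i\in\mathbb I$, the expected number of evaluations of $B_i$ is $O(\Phi_i(\lambda))$. The expected number of resolvents of $A$ is $O(\sum_{i\in\mathbb I}\Phi_i(\lambda))$.*

*Proof.* Call one execution of steps 1 and 2 a trial. The trials are independent and identically distributed. By Wald's identity, it suffices to show that a trial satisfies (3.12) with probability at least $1/2$ and has the stated expected cost.

*Step 1: the auxiliary inclusions.* For $-1\le j\le j_*$, let $p_j$ be the zero of
$$M_j=A+\lambda_j\mathrm{Id}-u_j+\sum_{i\in\mathbb I_j}B_i.$$
Thus $p_{-1}=J_{M/\lambda}c$ and $p_{j_*}=z$. For $j\ge0$, we have $M_j=M_{j-1}+\Delta_j$, where
$$\Delta_jy=(\lambda_j-\lambda_{j-1})(y-b_j)+\sum_{i\in\mathbb I_{j-1}\setminus\mathbb I_j}(B_ib_j-B_iy).$$
The indices in this sum satisfy $L_i\le\lambda_j/N_i$. Hence, by (3.1),
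$$\|\Delta_0y\|\le\frac\lambda{20}\|y-b\|,\qquad\|\Delta_jy\|\le\lambda_j\|y-b_j\|\quad(j\ge1).\tag{3.14}$$
Summing the definitions of $\Delta_jz$ gives
$$w+\lambda(z-c)=-\sum_{j=0}^{j_*}\Delta_jz.\tag{3.15}$$

For $j\ge0$, define a metric $d_j$ by
$$d_j(y,y')^2=\lambda_j^2\|y-y'\|^2+\lambda_j\sum_{i\in I_j}\frac{\|B_iy-B_iy'\|^2}{2L_i}.$$
Then $d_j\le2d_{j-1}$ for $j\ge1$. Since $\Delta_jp_{j-1}\in M_jp_{j-1}$ and $0\in M_jp_j$, monotonicity and Lemma 2.1 yield
$$d_j(p_{j-1},p_j)^2\le\lambda_j\langle\Delta_jp_{j-1}\mid p_{j-1}-p_j\rangle\le\|\Delta_jp_{j-1}\|\,d_j(p_{j-1},p_j).$$
Set $\rho=\lambda\|b-p_{-1}\|$ and $X_j=d_{j-1}(b_j,p_{j-1})$ for $1\le j\le j_*$. By (3.14) and the triangle inequality,
$$\lambda\|b-p_0\|\le\tfrac{21}{20}\rho,\qquad d_j(p_{j-1},p_j)\le2X_j,\qquad d_j(b_j,p_j)\le4X_j\quad(j\ge1).\tag{3.16}$$

*Step 2: the errors are summable.* Put $\epsilon_j=(\mathsf EX_j^2)^{1/2}$. The point $p_j$ and the input of stage $j$ are determined by the preceding stages. Apply Lemma 3.3 conditionally on these stages and use Lemma 2.1. For $0\le j<j_*$, with the reference vectors $\eta_i$ of stage $j$, we obtain
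$$\epsilon_{j+1}^2\le\frac{\lambda_j^2}C\,\mathsf E\Big[\|b_j-p_j\|^2+\sum_{i\in I_j}\frac{2a_{i,j}^2}{\pi_{i,j}}\|\eta_i-B_ip_j\|^2\Big].\tag{3.17}$$
For $j=0$, the sum over $i$ is at most $\sum_i2N_i^{-2}\|b-p_0\|^2\le\|b-p_0\|^2$. Therefore
$$\epsilon_1\le\frac{21\sqrt2}{20}\cdot\frac\rho{512}\le\frac{3\rho}{1024}.\tag{3.18}$$

Now let $j\ge1$, $i\in I_j$ and $r=r(i,j)$. The identity
$$\eta_i-B_ip_j=(B_ib_r-B_ip_r)+\sum_{l=r+1}^j(B_ip_{l-1}-B_ip_l)$$
has $j-r+1\le2^{j-r}$ terms on its right-hand side. Put
$$Y_{i,l}=\frac{\lambda_l}{L_i}\big(\|B_ib_l-B_ip_l\|^2+\|B_ip_{l-1}-B_ip_l\|^2\big).$$
By (3.13) and the Cauchy-Schwarz inequality,
$$\lambda_j^2\frac{2a_{i,j}^2}{\pi_{i,j}}\|\eta_i-B_ip_j\|^2\le\frac{\lambda_j}{8^{j-r}L_i}\|\eta_i-B_ip_j\|^2\le4^{-(j-r)}\sum_{l=r}^j2^{j-l}Y_{i,l}\le\sum_{l=1}^j2^{-(j-l)}Y_{i,l}.$$
For $l\le j$ we have $I_j\subset I_l$, so (3.16) gives $\sum_{i\in I_j}Y_{i,l}\le2(16+4)X_l^2$. Also $\lambda_j^2\|b_j-p_j\|^2\le16X_j^2$. Hence (3.17) implies
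$$\epsilon_{j+1}^2\le\frac{56}C\sum_{l=1}^j2^{-(j-l)}\epsilon_l^2,\qquad\text{and so}\qquad\epsilon_{j+1}\le\frac{\sqrt{56}}{512}\sum_{l=1}^j2^{-(j-l)/2}\epsilon_l.$$
Sum over $j$. Since $\sqrt{56}/(512(1-2^{-1/2}))<1/2$, we deduce from (3.18) that
$$\sum_{j=1}^{j_*}\epsilon_j\le\frac{3\rho}{512}.\tag{3.19}$$
This also holds when $j_*=0$, because the sum is then empty.

*Step 3: the test.* Since $z=p_{j_*}$, (3.16) gives
$$\lambda\|z-b\|\le\tfrac{21}{20}\rho+\sum_{l=1}^{j_*}X_l,\qquad\lambda_j\|z-b_j\|\le4X_j+2\sum_{l=j+1}^{j_*}2^{j-l}X_l\quad(j\ge1).$$
The second bounds sum over $j$ to at most $6\sum_lX_l$. Write $e=w+\lambda(z-c)$. By (3.14), (3.15) and (3.19),
$$\mathsf E\|e\|\le\frac{21}{400}\rho+7\sum_{j=1}^{j_*}\epsilon_j\le\Big(\frac{21}{400}+\frac{21}{512}\Big)\rho\le\frac\rho{10}.$$
Thus $\|e\|\le\rho/5$ with probability at least $1/2$. On this event, Lemma 2.2(ii) gives $5\|e\|\le\rho\le\lambda\|b-z\|+\|e\|$, which implies (3.12).

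*Step 4: the cost of a trial.* Each $B_i$ is evaluated once when it is replaced by a constant and once in the computation of $w$. Fix $i\in I$. We count its other evaluations with Lemma 3.4, over the stages $j$ with $i\in I_j$.

At stage $0$, either there is a single epoch or $1/(2L_ia_{i,0})=N_i/2$. This stage therefore costs $O(\Phi_i(\lambda))$.

At a stage $j\ge1$ with $\pi_{i,j}=1$, we have $\lambda_j\le2C^2L_i$, and hence $2L_ia_{i,j}\ge1/C$. The cost, including the renewal, is $O(1+\sqrt{L_i/\lambda_j})=O(\sqrt{L_i/\lambda_j})$. These costs sum to $O(\sqrt{L_i/\lambda})$.

At a stage with $\pi_{i,j}<1$ there is a single epoch. The expected sampling costs $\pi_{i,j}$ decrease geometrically, so their sum is $O(1)$. To count the renewals in these stages, put $\kappa_j=\log(1/\pi_{i,j})>0$. This number increases by $1/2$ at each stage, and $\kappa_j\le\frac12\log N_i$ because $\lambda_j<N_iL_i$. If two consecutive renewals occur at such stages $r<j$, then
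$$6(\kappa_j-\kappa_r)=3(j-r)>\kappa_j,$$
that is, $\kappa_j>\frac65\kappa_r$. At the second such renewal $\kappa_j>1/2$. So there are $O(\log\log N_i)$ of them.

A stage with $0\in\mathbb I_j$ has $\lambda_j<60L_0$ and evaluates $B_0$ at most $\lceil2L_0T_j\rceil=O(L_0/\lambda_j)$ times. These costs sum to $O(L_0/\lambda)$.

Finally, the bound on $Q$ in Lemma 3.4 and the epoch counts above show that a trial uses $O(j_*+\sum_{i\in\mathbb I}\Phi_i(\lambda))$ resolvents. Since every $\Phi_i(\lambda)\ge1$,
$$j_*\le1+\log\big(60(n+n')\big)+\max_{i\in\mathbb I}\log^+(L_i/\lambda)=O\Big(\sum_{i\in\mathbb I}\Phi_i(\lambda)\Big).\qquad\square$$

The main algorithm follows the Tikhonov curve. From each computed point near this curve, it takes proximal steps for as long as they halve the certificate.

**Algorithm 3.7** Let $c\in\mathcal Z$ and $\sigma_0>0$. Set $z_{-1,0}=c$ and $\sigma_s=2^{-s}\sigma_0$. For the rounds $s=0,1,2,\dots$, do the following.

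1. Compute $(z_{s,0},w_{s,0})=\mathsf{Res}(c,z_{s-1,0},\sigma_s)$.

2. For $k=1,2,\dots$, compute
$$(z_{s,k},w_{s,k})=\mathsf{Res}(z_{s,k-1},z_{s,k-1},\sigma_s),$$
and pass to round $s+1$ as soon as $\|w_{s,k}\|>\frac12\|w_{s,k-1}\|$.

The *iterates* are the points $z_{s,k}$, listed in the order of their computation. A round may continue forever.

**Related work.** The construction uses the following known ideas.

(i) Evaluating a gradient at a combination of the snapshot and the current point is the negative momentum of [1], in the two-point form of [22]. The growth law of the epochs, with its doubly logarithmic initial phase, is adapted from [20]. Sampling at rates proportional to $\sqrt{L_i}$ appears in [8].

(ii) The use of two proximal centers in (3.4) comes from sliding [4, 9, 10]. The extrapolation of $B$ is the forward-reflected step of [12].

(iii) Increasing the regularization to make a residual small is the recursive, or accumulative, regularization of [2, 11], which was used for minimax problems in [6].

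(iv) Relative error tests go back to [18, 19]. A verifiable test of this kind, and the replacement of oracles by stored vectors, are used in a deterministic method with three oracles in [16, Section 3]. Decreasing a regularization parameter after a failed test is used in [11, 23].

The new elements are the overlapping epochs of Lemma 3.3, whose constants do not depend on the number of summands, the renewal rule of Algorithm 3.5, and the alternation in Algorithm 3.7.

### 3.3 Convergence results

Set $z^\star=P_{\mathcal S}c$, and let $R>0$ be any number with $R\ge\|c-z^\star\|$. The algorithm does not use $R$. For $i\in\mathbb I$, let $\mathcal N_i(\varepsilon)$ be the number of evaluations of $B_i$ made until Algorithm 3.7 first produces a pair with $\|w_{s,k}\|\le\varepsilon$.

**Theorem 3.8** *Under Assumption 1.2, the following hold for every $c\in\mathcal Z$ and $\sigma_0>0$.*

(i) *Almost surely, the iterates of Algorithm 3.7 converge strongly to a point of $\mathcal S$, and the certificates $w_{s,k}\in Mz_{s,k}$ converge strongly to $0$. Either the limit is $P_{\mathcal S}c$, or the convergence is R-linear.*

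(ii) *For every $\varepsilon\in\,]0,\sigma_0R]$,*
$$\begin{aligned}\mathsf E\,\mathcal N_i(\varepsilon)&=O\Big(\sqrt{\frac{L_iR}\varepsilon}+\log^2\Big(\frac{2\sigma_0R}\varepsilon\Big)\log\log N_i\Big)\qquad(i\in I),\\ \mathsf E\,\mathcal N_0(\varepsilon)&=O\Big(\frac{L_0R}\varepsilon+\log^2\Big(\frac{2\sigma_0R}\varepsilon\Big)\Big).\end{aligned}\tag{3.20}$$
*The expected number of proximal steps on $f$ and $g^\star$ is at most of the order of the sum of these bounds over $i\in\mathbb I$.*

(iii) *As $\varepsilon\downarrow0$, we have $\mathsf E\,\mathcal N_i(\varepsilon)=o(\varepsilon^{-1/2})$ for $i\in I$, and $\mathsf E\,\mathcal N_0(\varepsilon)=o(\varepsilon^{-1})$.*

*Proof.* By Proposition 3.6, almost surely every call of $\mathsf{Res}$ terminates. We work on this event. Every call then satisfies (3.12), so the estimates below hold pathwise.

Let $(z,w)=\mathsf{Res}(c',b,\sigma)$ and $p=J_{M/\sigma}c'$. By Lemma 2.2(ii) and (3.12), $\|z-p\|\le\frac14\|z-b\|$. Hence
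$$\|z-p\|\le\tfrac13\|b-p\|,\qquad\|z-b\|\le\tfrac43\|b-p\|.\tag{3.21}$$

Define a deterministic sequence by
$$R_{-1}=R,\qquad R_s=\tfrac13R_{s-1}+\tfrac43\|J_{M/\sigma_s}c-z^\star\|.$$
Lemma 2.2(i) gives $R_s\le2R$, and Lemma 2.2(iii) then gives $R_s\to0$. For every round that is reached, induction with (3.21), followed by (3.12), shows that
$$\|z_{s,0}-z^\star\|\le R_s,\qquad\|w_{s,0}\|\le\sigma_s\big(\|z_{s,0}-c\|+\tfrac14\|z_{s,0}-z_{s-1,0}\|\big)\le4\sigma_sR.\tag{3.22}$$

For $k\ge1$, we deduce from (3.12), (3.21) and Lemma 2.2(i)–(ii) that
$$\begin{aligned}\|w_{s,k}\|&\le\tfrac54\sigma_s\|z_{s,k}-z_{s,k-1}\|,\\ \|z_{s,k}-z_{s,k-1}\|&\le\tfrac43\min\big\{\operatorname{dist}(z_{s,k-1},\mathcal S),\ \|w_{s,k-1}\|/\sigma_s\big\}.\end{aligned}\tag{3.23}$$
In particular,
$$\|z_{s,1}-z_{s,0}\|\le\tfrac43R_s,\qquad\|w_{s,1}\|\le2\sigma_sR_s.\tag{3.24}$$
If $k\ge1$ and $z_{s,k+1}$ is computed, then steps $1,\dots,k$ of round $s$ all halved the certificate. Therefore
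$$\|w_{s,k}\|\le2^{2-k}\sigma_sR_s,\qquad\|z_{s,k+1}-z_{s,k}\|\le\tfrac43\,2^{2-k}R_s.\tag{3.25}$$
Combining (3.22)–(3.25), we obtain, for all computed pairs,
$$\|z_{s,k}-z^\star\|\le8R_s\quad(k\ge0),\qquad\|w_{s,k}\|\le2^{4-k}\sigma_sR_s\quad(k\ge1).\tag{3.26}$$

(i) If every round ends, then (3.22), (3.26) and $R_s\to0$ show that the iterates converge strongly to $z^\star$ and the certificates to $0$. Otherwise some round $s$ never ends. By (3.25), the sequence $(z_{s,k})_k$ is then Cauchy, and its limit satisfies $\|z_{s,k}-z_\infty\|\le2^{5-k}R$ for $k\ge1$. Since $w_{s,k}\to0$ and the graph of $M$ is closed, $z_\infty\in\mathcal S$.

(ii) Say that a call is *counted* if it is made and no earlier call has returned a certificate of norm at most $\varepsilon$. If the call $(s,k+1)$ is counted and $k\ge1$, then $\varepsilon<2^{2-k}\sigma_sR_s$ by (3.25). So round $s$ contains at most $4+\log^+(\sigma_sR_s/\varepsilon)$ counted calls.

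Whether a call is counted depends only on the earlier calls, and Proposition 3.6 is uniform in the center and the starting point. Consequently, if $\bar s$ is deterministic and no call after round $\bar s$ is counted, then
$$\mathsf E\,\mathcal N_i(\varepsilon)=O\Big(\sum_{s=0}^{\bar s}\Big(4+\log^+\frac{\sigma_sR_s}\varepsilon\Big)\Phi_i(\sigma_s)\Big).\tag{3.27}$$
The same bound holds for the resolvents of $A$, with $\sum_i\Phi_i$ in place of $\Phi_i$.

Take $\bar s=\lceil\log(4\sigma_0R/\varepsilon)\rceil$, so that $\varepsilon/(8R)<\sigma_{\bar s}\le\varepsilon/(4R)$. If round $\bar s$ is reached, (3.24) gives $\|w_{\bar s,1}\|\le\varepsilon$. Hence (3.27) applies. Moreover, $\log^+(\sigma_sR_s/\varepsilon)\le\bar s-s$ for $s\le\bar s$. Now (3.20) follows from
$$\sum_{s=0}^{\bar s}(4+\bar s-s)=O(\bar s^2),\qquad\sum_{s=0}^{\bar s}(4+\bar s-s)\sigma_s^{-q}=O(\sigma_{\bar s}^{-q})\quad\big(q\in\{\tfrac12,1\}\big).\tag{3.28}$$

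(iii) Fix $\delta>0$, and choose $s_\delta$ such that $R_s\le2\delta$ for $s\ge s_\delta$. For small $\varepsilon$, the index $\bar s=\lceil\log(4\sigma_0\delta/\varepsilon)\rceil$ exceeds $s_\delta$, and (3.24) shows that (3.27) applies with this index. The terms with $s<s_\delta$ contribute at most a multiple of $\log(1/\varepsilon)$, with a factor independent of $\varepsilon$. The others are bounded as in (ii), with $\delta$ in place of $R$. Therefore
$$\limsup_{\varepsilon\downarrow0}\sqrt\varepsilon\,\mathsf E\,\mathcal N_i(\varepsilon)=O(\sqrt{L_i\delta})\quad(i\in I),\qquad\limsup_{\varepsilon\downarrow0}\varepsilon\,\mathsf E\,\mathcal N_0(\varepsilon)=O(L_0\delta).$$
Letting $\delta\downarrow0$ proves the claim. □

**Remark 3.9**

(i) With $\sigma_0=\varepsilon/R$, the expected total number of evaluations of $\nabla h_1,\dots,\nabla h_n$ is
$$O\Big(n\log\log(60n)+\sum_{i=1}^n\sqrt{\frac{\mu_iR}{n\varepsilon}}\Big).\tag{3.29}$$
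The sum is at most $\sqrt{n\mu R/\varepsilon}$, where $\mu=\frac1n\sum_i\mu_i$. Neither $K$ nor $\ell$ enters this bound.

(ii) By (2.1) and (3.26), an iterate $(x,v)$ with a certificate of norm at most $\varepsilon$ satisfies $G(x,v')-G(x',v)\le17R\varepsilon$ for all $(x',v')\in\operatorname{dom}f\times\operatorname{dom}g^\star$ within distance $R$ of $z^\star$. So the theorem also bounds the restricted primal-dual gap.

(iii) If every round is stopped after $k=1$, the same proof shows that the limit is always $P_{\mathcal S}c$. Each round then has two calls, so $\log^2$ becomes $\log$ in (3.20).

(iv) Of $A$ and $B_0$, the proofs use only that $A$ is maximally monotone and that $B_0$ is monotone and $L_0$-Lipschitz. Theorem 3.8 therefore also covers smooth convex-concave couplings that are not bilinear.

To show that the leading terms in (3.20) are optimal, we use the following special case of [16, Theorem 2.3]. Consider the problems
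$$\min_x\max_v\ F(x)+\Gamma(x,v)-\Psi(v)$$
in all finite dimensions. Here $F$ and $\Psi$ are $\alpha$-strongly convex with $L_F$- and $L_\Psi$-Lipschitz gradients, and $\Gamma$ is biaffine with bilinear part of norm at most $L_0$. Suppose that a randomized method halves the initial distance to the saddle point with probability at least $2/3$ on every such problem. Then its worst-case expected numbers of evaluations of $\nabla F$, $\nabla\Psi$ and $\nabla\Gamma$ are at least $\theta\sqrt{L_F/\alpha}$, $\theta\sqrt{L_\Psi/\alpha}$ and $\theta(1+L_0/\alpha)$, respectively, where $\theta>0$ is an absolute constant.

**Corollary 3.10** *Fix $\lambda>0$ and the constants $(L_i)_{i\in\mathbb I}$. Consider the task of finding $z$ with $\operatorname{dist}(0,Mz)\le\lambda\operatorname{dist}(c,\mathcal S)$.*

(i) *The first call of Algorithm 3.7 with $\sigma_0=\lambda/2$ solves this task almost surely, with an expected $O(\Phi_i(\lambda))$ evaluations of each $B_i$.*

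(ii) *Suppose that a randomized method with the same oracles solves it with probability at least $2/3$ on every finite-dimensional instance. Then its worst-case expected number of evaluations of $B_i$ is at least $\theta\sqrt{L_i/(2\lambda)}$ for each $i\in I$, and at least $\theta L_0/(2\lambda)-1$ for $i=0$.*

*Proof.* (i) The first call is $\mathsf{Res}(c,c,\lambda/2)$. By (3.12), (3.21) and Lemma 2.2(i), its certificate has norm at most $\frac56\lambda\operatorname{dist}(c,\mathcal S)$.

(ii) Fix $1\le i\le n$ and $1\le j\le n'$. Take $\alpha=2\lambda$, $L_F=\alpha+L_i$ and $L_\Psi=\alpha+L_{n+j}$. One evaluation of $\nabla\Gamma$ at the origin reveals the linear terms of $\Gamma$. Put these terms, together with $\lambda\|\cdot\|^2$, into $f$ and $g^\star$. Set $h_i=n(F-\lambda\|\cdot\|^2)$ and $\ell_j=n'(\Psi-\lambda\|\cdot\|^2)$, and let the other summands vanish.

This is an instance of Problem 1.1. Evaluating $B_i$, $B_{n+j}$ or $B_0$ costs one evaluation of $\nabla F$, $\nabla\Psi$ or $\nabla\Gamma$, respectively. The operator $M$ is $2\lambda$-strongly monotone, so a solution of the task halves the distance to the saddle point. The quoted lower bounds apply. □

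#### 3.3.1 Particular case: $M$ satisfies an error bound

Suppose that, for some $\alpha>0$ and $\varrho\in\,]0,+\infty]$,
$$\alpha\operatorname{dist}(z,\mathcal S)\le\|w\|\qquad\text{whenever }w\in Mz\text{ and }\|z-z^\star\|\le\varrho.\tag{3.30}$$
Algorithm 3.7 is left unchanged, and uses neither $\alpha$ nor $\varrho$. By decreasing $\alpha$ if necessary, we may assume that $\alpha\le\sigma_0$.

**Theorem 3.11** *Under Assumption 1.2 and (3.30), the iterates and the certificates converge R-linearly almost surely. If in addition $\varrho\ge16R$, then for every $\varepsilon\in\,]0,\alpha R]$,*
$$\begin{aligned}\mathsf E\,\mathcal N_i(\varepsilon)&=O\Big(\sqrt{\frac{L_i}\alpha}\log\frac{2\alpha R}\varepsilon+H\log\log N_i\Big)\qquad(i\in I),\\ \mathsf E\,\mathcal N_0(\varepsilon)&=O\Big(\frac{L_0}\alpha\log\frac{2\alpha R}\varepsilon+H\Big),\end{aligned}$$
*where $H=\log(2\sigma_0/\alpha)\log(2\sigma_0R/\varepsilon)$.*

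*Proof.* Choose $\bar s$ with $\sigma_{\bar s}\le\alpha/4$ and $8R_{\bar s}\le\varrho$. If round $\bar s$ is reached, (3.26) shows that (3.30) applies to all its pairs. By (3.23), for every $k\ge1$,
$$\|w_{\bar s,k}\|\le2\sigma_{\bar s}\operatorname{dist}(z_{\bar s,k-1},\mathcal S)\le\tfrac12\|w_{\bar s,k-1}\|.$$
Thus some round $s\le\bar s$ never ends, and the proof of Theorem 3.8(i) gives R-linear convergence.

If $\varrho\ge16R$, we may take $\bar s=\lceil\log(4\sigma_0/\alpha)\rceil$. Then $\sigma_{\bar s}>\alpha/8$ and $\log^+(\sigma_sR_s/\varepsilon)\le\bar s-s+\log(\alpha R/\varepsilon)$. Insert this in (3.27), and use (3.28) together with $\sum_{s\le\bar s}\sigma_s^{-q}=O(\sigma_{\bar s}^{-q})$. □

**Remark 3.12** In [14], $G$ is called $\alpha$-strongly convex-concave if $G(x,v^\star)-G(x^\star,v)\ge\frac\alpha2\|z-z^\star\|^2$ for all $z=(x,v)$, where $z^\star=(x^\star,v^\star)$. By (2.1), this implies (3.30) with constant $\alpha/2$ and $\varrho=+\infty$. Condition (3.30) also holds in Example 1.4, where the saddle point need not be unique.

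#### 3.3.2 Related methods

Theorem 3.8 makes the same assumptions on the problem as [14, Theorem 3.8]. It replaces weak by strong convergence and adds certified residual bounds. By Example 1.3, the algorithm of [14] cannot give the first improvement.

For finite-sum monotone inclusions with $n$ terms and average Lipschitz constant $L$, the method of [5] reaches residual $\varepsilon$ with $\widetilde O(n+\sqrt n\,LR/\varepsilon)$ evaluations. The optimal complexity of that class is the subject of [24]. Almost sure convergence and $o(1/k)$ residual rates for variance-reduced optimistic methods are obtained in [15]. On Problem 1.1, Theorem 3.8 lowers the exponent of $1/\varepsilon$ in the number of component gradients from $1$ to $1/2$, and removes $\|K\|$ from that number.

For unconstrained minimization with equal constants $\mu_i=\mu$, regularized accelerated methods need $O((n+\sqrt{n\mu R/\varepsilon})\log(\mu R/\varepsilon))$ component gradients to reach gradient norm $\varepsilon$. The corresponding lower bound, derived from [21], is $\Omega(n+\sqrt{n\mu R/\varepsilon})$; see [23, Section 1] for both. The bound (3.29) matches the latter up to the additive term $n\log\log(60n)$, and it holds for the whole of Problem 1.1. The same additive term occurs in [20] for the objective gap.

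The sum of square roots in (3.29) was obtained in [8] for unconstrained strongly convex and strongly convex-concave finite sums, with extra logarithmic factors and a common count for all oracles. That work also samples the coupling, which we do not. Separate counts for two smooth terms and a coupling are given in [4, 16], and for the partial gradients of multiblock problems in [13]. To our knowledge, Theorem 3.8 is the first result for Problem 1.1 that gives a residual bound for every individual summand together with strong convergence, without strong convexity.

Our results have three limitations. The constants are large and have not been optimized. We count only oracle calls, and the method stores a few vectors for each summand, which SVRG does not. Finally, we do not prove that the additive logarithmic terms are necessary. For well-conditioned problems with a known strong convexity constant, they can make Theorem 3.11 weaker than bounds designed for that case.
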